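# ACTIVE INDEX SETS IN THE AUSLENDER–COMINETTI FORMULA AND THE LIMITS OF SECOND-ORDER INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Auslender–Cominetti formula for the proto-derivative of the subgradient mapping of a max of finitely many $\mathcal C^2$ functions is a union over index sets that become active in a given direction. This paper determines what the gradients and Hessians at the base point reveal about those sets. The sets that can occur are described exactly by linear programming. All of them must occur if and only if certain quadratic mappings have nonremovable zeros, and for fixed gradients this holds for almost all Hessians. However, no algorithm decides whether it holds for arbitrary rational data in arbitrary dimension, even with positive definite Hessians. By the same construction, in arbitrary dimension and without a constraint qualification, it is undecidable whether given first and second derivatives permit a local minimum in an equality-constrained problem, and whether they force a mapping to be open at a point.

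**Keywords.** Proto-derivatives, max functions, active sets, second-order conditions, quadratic mappings, undecidability.

*Mathematics Subject Classification.* Primary 49J52, 90C31; Secondary 03D35, 57R22.

## 1. Introduction

Let $f=\max\{f_1,\dots,f_m\}$ with each $f_i$ of class $\mathcal C^2$ on $\mathbb R^n$, and let $I(x)=\{i\mid f_i(x)=f(x)\}$. Given $v\in\partial f(x)$, call an index set $I$ *balanced* if $v\in\operatorname{co}\{\nabla f_i(x)\mid i\in I\}$. The *Auslender–Cominetti collection* for a direction $\xi$ is

$$S(x,v,\xi)=\big\{I\text{ balanced}\;\big|\;\exists\,t_\nu\searrow0,\ \xi_\nu\to\xi\text{ with }I=I(x+t_\nu\xi_\nu)\text{ for all }\nu\big\}.$$

When $f$ is strongly convex, these are the active sets that persist along minimizers of $f-\langle v_\nu,\cdot\rangle$, $v_\nu\to v$, approaching $x$ from the direction $\xi$.

We take $x=0$, discard inactive functions, and assume $f_i(0)=0$. Write

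$$a_i=\nabla f_i(0)-v,\qquad H_i=\nabla^2f_i(0),\qquad Y=\Big\{y\ge0\;\Big|\;\sum y_i=1,\ \sum y_ia_i=0\Big\},$$

and abbreviate $S(0,v,\xi)$ to $S$. The formula of Auslender and Cominetti [1], as simplified in [2, Proposition 1], expresses the outer graphical derivative of $\partial f$ at $\xi$ as

$$\bigcup_{I\in S}D(I),\qquad D(I)=\Big\{\sum y_iH_i\xi\;\Big|\;y\in Y,\ \operatorname{supp}y\subset I\Big\}+\operatorname{cone}\{a_i\mid i\in I\}.\tag{1.1}$$

The union is empty unless $\xi$ is *critical*, meaning that $\langle a_i,\xi\rangle\le0$ for all $i$. For critical $\xi$, Poliquin and Rockafellar [2] obtained by a different route the proto-derivative formula

$$(\partial f)'_{0,v}(\xi)=\Big\{\sum y_iH_i\xi\;\Big|\;y\in Y_{\max}\Big\}+\operatorname{cone}\{a_i\mid i\in I_0\},\tag{1.2}$$

where $I_0=\{i\mid\langle a_i,\xi\rangle=0\}$ and $Y_{\max}$ is the set of maximizers of $\sum y_i\langle\xi,H_i\xi\rangle$ over $Y$. They singled out the identification of $S$ as an obstacle to comparing the two formulas. The cases treated in [1] and by Penot [3] require special assumptions, such as independence of the gradients. That identification problem is our subject.

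Formula (1.2) uses only the gradients and Hessians at $0$, which we call the *data*. A *realization* of the data is any family of $\mathcal C^2$ functions near $0$ that vanish there and have those derivatives. The data *determine* $S$ if all realizations give the same collection.

**Example 1.** *If $m=2$ and the two functions have identical data, then for critical $\xi\ne0$ the collection $S$ can be $\{\{1\}\}$, $\{\{2\}\}$ or $\{\{1,2\}\}$.*

It suffices to let $f_1-f_2$ be a multiple of $\langle\xi,x\rangle^3$. The next example shows that a topological obstruction can prevent such changes.

**Example 2.** *On $\mathbb R^{p+4}$, with coordinates $(t,y,\lambda,u,s)$ where $u\in\mathbb R^p$, take the data of the functions*

$$0,\quad |u|^2-s^2,\quad y^2+\lambda^2-s^2,\quad \lambda u_1,\ \dots,\ \lambda u_p.$$

*Let $v=0$ and $\xi=(1,0,\dots,0)$. These data determine $S$ if and only if $p$ is odd.*

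This will follow from Theorem 3 and the hairy ball theorem.

Section 2 finds all the index sets that can occur, gives a necessary and sufficient condition for the data to determine $S$, and computes $S$ for almost all Hessians. Section 3 proves that the condition is undecidable when the dimension is part of the input. The proof also has a consequence for optimality theory: for equality-constrained problems without a constraint qualification, no computable necessary condition can exhaust the information in the first and second derivatives. Section 4 discusses earlier work.

## 2. Formulas for the Index Sets

Subtracting $\langle v,\cdot\rangle$ from every $f_i$ leaves the active sets unchanged, so in proofs we assume $\nabla f_i(0)=a_i$. We fix a critical $\xi$ with $|\xi|=1$. Nothing is lost, because $S(0,v,0)$ consists of $I(0)$ together with the members of $S(0,v,\xi)$ for all unit vectors $\xi$.

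Put $h_i=\langle\xi,H_i\xi\rangle$. Every $y\in Y$ is supported in $I_0$, and linear programming duality gives

$$\gamma:=\min_w\max_{i\in I_0}\{\langle a_i,w\rangle+h_i\}=\max_{y\in Y}\sum y_ih_i .$$

The minimizers form the polyhedron

$$W=\{w\mid\langle a_i,w\rangle+h_i\le\gamma\text{ for }i\in I_0\}.$$

For $w\in W$, let $C(w)$ be the set of indices giving equality. The maximal sets of this form will be called *cells*. They correspond to the minimal faces of $W$, which are translates of

$$L=\{\eta\mid\langle a_i,\eta\rangle=0\text{ for }i\in I_0\}.$$

Hence the vectors $a_i$ indexed by a cell span $L^\perp$. Every cell is balanced, by complementary slackness.

**Theorem 1.** *An index set belongs to $S$ for some realization if and only if it is a balanced subset of a cell. The realization can then be chosen polynomial.*

**Proof.** Let $I=I(t_\nu\xi_\nu)$ belong to $S$. First-order expansion gives $I\subset I_0$. For $i\in I_0$ we have

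$$2t_\nu^{-2}f_i(t_\nu\xi_\nu)=\langle a_i,2\xi_\nu/t_\nu\rangle+h_i+o(1).$$

Thus the system

$$\langle a_i,w\rangle+b_i=\beta\ \ (i\in I),\qquad\langle a_i,w\rangle+b_i\le\beta\ \ (i\in I_0)$$

is solvable in $(w,\beta)$ for a sequence of vectors $b$ tending to $h$. The vectors $b$ for which it is solvable form a polyhedral cone, so it is solvable for $b=h$. A multiplier $y\in Y$ supported in $I$ gives $\beta=\sum y_ih_i\le\gamma$. Therefore $\beta=\gamma$, $w\in W$ and $I\subset C(w)$.

Conversely, let $I\subset C(w)$ be balanced. Since $\xi\in L$, we may take $w\perp\xi$. Along $x(t)=t\xi+\frac12t^2w$, the Taylor polynomial $p_i(x)=\langle a_i,x\rangle+\frac12\langle x,H_ix\rangle$ satisfies

$$p_i(x(t))=\tfrac12t^2\big(\langle a_i,w\rangle+h_i\big)+e_i(t)\qquad(i\in I_0),$$

where $e_i$ is a polynomial divisible by $t^3$. For $i\in I_0$ put $f_i(x)=p_i(x)-e_i(\langle\xi,x\rangle)$, and subtract $\langle\xi,x\rangle^3$ as well if $i\notin I$. For $i\notin I_0$ put $f_i=p_i$. Then $I(x(t))=I$ for small $t>0$. □

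**Corollary 1.** *The union of the sets $D(C)$ over all cells $C$ equals the right side of (1.2). Thus $S$ may always be replaced in (1.1) by the list of cells.*

**Proof.** By complementary slackness, the elements of $Y$ supported in a given cell are exactly those of $Y_{\max}$. The cones $\operatorname{cone}\{a_i\mid i\in C\}$ are the normal cones to $W$ at its minimal faces. Their union is the set of linear functionals bounded above on $W$, which is $\operatorname{cone}\{a_i\mid i\in I_0\}$. □

By Theorem 1, the data determine $S$ exactly when every realization makes $S$ the collection of all balanced subsets of cells. To find when that happens, associate with a cell $C$ the space

$$\Lambda_C=\Big\{\lambda\in\mathbb R^C\;\Big|\;\sum\lambda_i=0,\ \sum\lambda_ia_i=0\Big\},$$

the orthogonal projection $\pi_C:\mathbb R^C\to\Lambda_C$, and the quadratic mapping

$$q_C:L\to\Lambda_C,\qquad q_C(\eta)=\pi_C\big((\langle\eta,H_i\eta\rangle)_{i\in C}\big).$$

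Because $C$ is balanced and its vectors span $L^\perp$, the mapping

$$(w',\beta)\mapsto(\langle a_i,w'\rangle-\beta)_{i\in C}\tag{2.1}$$

is an isomorphism from $L^\perp\times\mathbb R$ onto $\Lambda_C^\perp$. The equations defining the cell show that $q_C(\xi)=0$.

Call this zero *removable* if there are a closed ball $U\subset L$ centered at $\xi$ and a continuous path $\tau\in[0,1]\mapsto\rho_\tau\in\mathcal C^2(U,\Lambda_C)$, with $\rho_0=0$, such that $q_C+\rho_\tau$ has no zero in $U$ for any $\tau>0$.

**Theorem 2.** *For a cell $C$ the following are equivalent:*

(a) *$C\in S$ for every realization;*

(b) *every balanced subset of $C$ belongs to $S$ for every realization;*

(c) *the zero $\xi$ of $q_C$ is not removable.*

*Consequently the data determine $S$ if and only if* (c) *holds for every cell.*

**Proof.** Clearly (b) implies (a).

Assume (c). Fix a realization and a balanced set $I\subset C=C(w)$. For $i\in I_0$, $\eta\in L$, $w'\in L^\perp$ and small $t>0$, define

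$$\Phi_i(t,\eta,w')=2t^{-2}f_i\big(t\eta+\tfrac12t^2(w+w')\big),\qquad \Phi_i(0,\eta,w')=\langle a_i,w+w'\rangle+\langle\eta,H_i\eta\rangle .$$

By Taylor's theorem, $\Phi_i(t,\cdot,\cdot)$ depends continuously on $t\ge0$ in the $\mathcal C^2$ norm on bounded sets. Let $\epsilon_i=0$ for $i\in I$ and $\epsilon_i=1$ otherwise, and consider

$$\Phi_i(t,\eta,w')+t\epsilon_i-\gamma-\beta=0\qquad(i\in C).\tag{2.2}$$

This holds at $t=0$, $\eta=\xi$, $(w',\beta)=0$, where its derivative in $(w',\beta)$ is (2.1). The implicit function theorem therefore solves the $\Lambda_C^\perp$ component of (2.2) for $(w',\beta)$. The solution is a $\mathcal C^2$ function of $\eta$ on a small ball, and it depends continuously on $t$ in the $\mathcal C^2$ norm.

Substitution into the $\Lambda_C$ component gives a continuous path of $\mathcal C^2$ mappings starting at $q_C$. Applying (c) on smaller and smaller balls and parameter intervals, we get solutions of (2.2) with $t_\nu\searrow0$, $\eta_\nu\to\xi$ and $(w'_\nu,\beta_\nu)\to0$.

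At the corresponding points the functions indexed by $I$ are equal, and those indexed by $C\setminus I$ are smaller. Those indexed by $I_0\setminus C$ are eventually smaller because $\langle a_i,w\rangle+h_i<\gamma$. The remaining ones are smaller already to first order. Thus $I\in S$, proving (b).

Now suppose the zero is removable. By compactness we can subdivide the path at parameters decreasing to $0$, so finely that $q_C+\rho$ has no zero in $U$ when $\rho$ lies on a segment joining two successive terms. Repeating each term sufficiently often gives a sequence $\rho_j\to0$ in $\mathcal C^2(U,\Lambda_C)$ such that, for large $j$,

$$|q_C+\rho|\ge2^{-j/2}\ \text{ on }U\quad\text{for all }\rho\in[\rho_j,\rho_{j+1}].\tag{2.3}$$

Choose a smooth $\chi\ge0$ supported in $(\frac12,2)$ with $\sum_{j\in\mathbb Z}\chi(2^jt)=1$ for $t>0$. Write $x_L$ for the projection of $x$ on $L$. Choose a smooth $\theta$ equal to $1$ near $\xi$, with compact support in $\{x\mid x_L\in\operatorname{int}U\}$. With $t=\langle\xi,x\rangle$, put

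$$r(x)=t^2\,\theta(x/t)\sum_{j\ge1}\chi(2^jt)\,\rho_j(x_L/t)\quad\text{if }t>0,$$

and $r(x)=0$ otherwise. This mapping is $\mathcal C^2$ away from $0$, and its derivatives of order $l\le2$ are $o(|x|^{2-l})$. Hence it is $\mathcal C^2$ with vanishing first and second derivatives at $0$. We obtain a realization by setting $f_i=p_i+\frac12r_i$ for $i\in C$ and $f_i=p_i$ otherwise.

Suppose $C$ is active at points $x\to0$ with $x/t\to\xi$. Then $\langle a_i,x\rangle-f(x)=O(t^2)$ for $i\in C$, so $x-x_L=O(t^2)$ by the injectivity of (2.1). Applying $\pi_C$ to the constant vector $(2f_i(x))_{i\in C}$ gives

$$(q_C+\rho)(x_L/t)=O(t),$$

where $\rho\in[\rho_j,\rho_{j+1}]$ and $2^{-j-1}\le t\le2^{-j}$. This contradicts (2.3). So $C\notin S$ and (a) fails. □

**Corollary 2.** *Suppose that for every cell $C$,*

$$\lambda\in\Lambda_C,\quad\sum\lambda_iH_i\xi\in L^\perp\quad\Longrightarrow\quad\lambda=0.\tag{2.4}$$

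*Then for every realization,*

$$S=\{I\text{ balanced}\mid I\subset C(w)\text{ for some }w\in W\},\tag{2.5}$$

*so membership in $S$ can be tested by linear programming. For any fixed gradients, almost every choice of Hessians satisfies (2.4) simultaneously for all $v\in\partial f(0)$ and all nonzero critical $\xi$.*

**Proof.** Condition (2.4) says that $\nabla q_C(\xi)$ is surjective. The zero then persists under $\mathcal C^1$-small perturbations, and Theorem 2 applies.

For the last assertion, $\Lambda_C$ does not depend on $v$, and $L$ is the orthogonal complement of the differences $\nabla f_i(0)-\nabla f_j(0)$ for $i,j\in C$. So only finitely many mappings $q_C$ arise. On $L\setminus\{0\}$, each is a submersion as a function of $(H_1,\dots,H_m,\eta)$. By parametric transversality, for almost all Hessians $0$ is a regular value of every $q_C$ on $L\setminus\{0\}$. □

Another explicit case is $\dim\Lambda_C=1$, where (c) holds exactly when the form $q_C$ is indefinite. An indefinite form takes both signs near each of its zeros, whereas a semidefinite form loses its zeros when a constant of the appropriate sign is added.

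## 3. Limits of Computation

Say that a smooth system $P(z)=0$, with $P:\mathbb R^N\to\mathbb R^k$, is *clean* if its solution set $Z$ is a nonempty compact submanifold with $T_zZ=\ker\nabla P(z)$ for all $z\in Z$. Its *cokernel bundle* over $Z$ has the fibers $E_z=(\operatorname{rge}\nabla P(z))^\perp$. Sections are understood to be continuous. We need the following form of the familiar obstruction bundle argument.

**Lemma 1.** *Let $P(z)=0$ be clean, and let $\mathbb B$ be a closed ball containing $Z$ in its interior.*

(a) *If every section of $E$ vanishes somewhere, then every mapping sufficiently close to $P$ in $\mathcal C^1(\mathbb B)$ has a zero in $\mathbb B$.*

(b) *If $h$ is continuous on $\mathbb B$ and $h(z)\notin\operatorname{rge}\nabla P(z)$ for all $z\in Z$, then $P+\varepsilon h$ has no zero in $\mathbb B$ for small $\varepsilon>0$.*

**Proof.** Let $\Pi_z$ be the orthogonal projection onto $\operatorname{rge}\nabla P(z)$. The restriction $A_z$ of $\nabla P(z)$ to $(T_zZ)^\perp$ is an isomorphism onto this range, and its inverse is bounded uniformly in $z\in Z$.

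(a) For $\tilde P$ close to $P$, the mapping $\omega\mapsto\omega-A_z^{-1}\Pi_z\tilde P(z+\omega)$ is a contraction of a small ball in $(T_zZ)^\perp$, uniformly in $z$. Its fixed point $\omega(z)$ is continuous in $z$. Thus $z\mapsto\tilde P(z+\omega(z))$ is a section of $E$, and it must vanish somewhere.

(b) Otherwise there are zeros for some sequence $\varepsilon_\nu\searrow0$. Along a subsequence they have the form $z_\nu+\omega_\nu$, with $z_\nu\to z$ in $Z$, $\omega_\nu\perp T_{z_\nu}Z$ and $\omega_\nu\to0$. Then

$$A_{z_\nu}\omega_\nu+O(|\omega_\nu|^2)+\varepsilon_\nu h(z_\nu+\omega_\nu)=0,$$

so $|\omega_\nu|=O(\varepsilon_\nu)$. Dividing by $\varepsilon_\nu$ and passing to a limit gives $h(z)\in\operatorname{rge}\nabla P(z)$, a contradiction. □

The next theorem encodes this global obstruction in the derivatives at a single point. A mapping is *open at $0$* if it carries neighborhoods of $0$ to neighborhoods of its value there.

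**Theorem 3.** *Let $q:\mathbb R^N\to\mathbb R^k$ be a homogeneous polynomial mapping of even degree $d\ge2$ with $q^{-1}(0)=\{0\}$. Suppose the system $q(z)=c$ is clean, with cokernel bundle $E$, and that the first coordinate of $z$ does not vanish on its solution set $Z$. Put*

$$Q(t,z,s)=q(z)-s^dc,\qquad\xi=(1,0,0).$$

*Consider $\mathcal C^d$ mappings $F$ having the same derivatives as $Q$ at $0$ of orders $0,\dots,d$, and let $f=\max\{F_1,\dots,F_k,0\}$.*

(a) *If every section of $E$ vanishes somewhere, then for every such $F$ the collection $S(0,0,\xi)$ consists of all nonempty index sets. Moreover $(\varphi,F)$ is open at $0$ for every $\mathcal C^1$ function $\varphi$ with $\varphi(0)=0$ and $\nabla\varphi(0)=\xi$.*

(b) *If $E$ has a nowhere vanishing section, then some such $F$ is polynomial and has an isolated zero at $0$. For this $F$ the full index set is not in $S(0,0,\xi)$, and no such $(\varphi,F)$ is open at $0$.*

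**Proof.** Let $P=q-c$.

(a) For fixed $r>0$, the mappings $z\mapsto(rt)^{-d}F(t,rtz,rt)$ converge to $P$ in $\mathcal C^1(\mathbb B)$ as $t\searrow0$. By Lemma 1(a), for small $t$ they take every value $y$ in a fixed neighborhood of $0$. Every nonempty index set is the set of maximal entries of $(y_1,\dots,y_k,0)$ for some such $y$, and it is balanced because all gradients vanish. Letting $r\searrow0$, with $t$ sufficiently small for each $r$, proves the first assertion.

Similarly, as $r\searrow0$ the mappings

$$(t,z)\mapsto\big(r^{-1}\varphi(rt,rz,r),\ r^{-d}F(rt,rz,r)\big)$$

converge in $\mathcal C^1$ on bounded sets to $(t,P(z))$. This system is clean and has cokernel bundle $E$. By Lemma 1(a), for every small $r$ the image of a fixed ball contains a neighborhood of $0$. Openness follows.

(b) We have $c\ne0$, so $z\mapsto z/z_1$ embeds the compact set $Z_+=Z\cap\{z_1>0\}$ in a hyperplane. Approximate the section on $Z_+$ by a polynomial in $z/z_1$, and multiply by a large even power $z_1^e$ with $e>d$. The result is a homogeneous polynomial mapping $h$ of degree $e$ with $h(z)\notin\operatorname{rge}\nabla q(z)$ on $Z_+$. By evenness the same holds on $Z=Z_+\cup(-Z_+)$. Define

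$$F(t,z,s)=q(z)+h(z)-\sigma^dc,\qquad\sigma=(s^d+t^{2d})^{1/d}.$$

This is a polynomial with the required derivatives.

Near $0$, the norm $|q(z)+h(z)|$ is at least a positive multiple of $|z|^d$. At a zero of $F$ near $0$ and distinct from it, we therefore have $\sigma>0$, and $z/\sigma$ lies in a fixed ball. But then $z/\sigma$ is a zero of $P+\sigma^{e-d}h$, which Lemma 1(b) excludes for small $\sigma$. So the zero at $0$ is isolated.

The full index set is active only where $F=0$. Also, the points $(\varepsilon,0)$ with $\varepsilon\ne0$ have no preimage under $(\varphi,F)$ near $0$. This gives the last two assertions. □

In Example 2 we have $q(y,\lambda,u)=(|u|^2,y^2+\lambda^2,\lambda u)$ and $c=(1,1,0)$. The solution set is given by $|u|=1$, $\lambda=0$, $y=\pm1$. It is clean, and the cokernel at a solution is $u^\perp$. Thus $E$ is the tangent bundle of two copies of the $(p-1)$-sphere, which has a nowhere vanishing section exactly when $p$ is even. Since the full index set always occurs for $F=Q$, the claim in the example follows.

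**Theorem 4.** *None of the following questions is decidable by an algorithm, when the input consists of the dimensions and rational data.*

(a) *Do given gradients and Hessians determine $S(0,v,\xi)$? This remains undecidable for zero gradients and positive definite Hessians.*

(b) *Is every $\mathcal C^2$ mapping with given first and second derivatives at $0$ open at $0$?*

(c) *Given first and second derivatives for $\varphi$ and $F$ at $0$, do there exist $\mathcal C^2$ functions with these derivatives and $F(0)=0$ such that $0$ is a local minimizer of $\varphi$ subject to $F=0$?*

*The same is true if only polynomial realizations are allowed. If derivatives are instead prescribed up to an order $d$ that is part of the input, with $\mathcal C^d$ or polynomial realizations, the three questions are undecidable for certain fixed numbers of variables and functions.*

**Proof.** We use Matiyasevich's theorem that integer solvability of polynomial equations is undecidable [4]. We also use Tarski's theorem that first-order statements about semialgebraic sets defined over $\mathbb Q$ are decidable [5].

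*Step 1: quadratic equations over $\mathbb Z$.* New unknowns for products turn a Diophantine equation into a system of degree at most two. Homogenize with an unknown $\zeta_0$ satisfying $\zeta_0^2=1$, and double all equations. It follows that solvability of systems

$$\langle\zeta,A_l\zeta\rangle=b_l\quad(l=1,\dots,p),\qquad\zeta\in\mathbb Z^r,\tag{3.1}$$

with symmetric integer matrices $A_l$ and integers $b_l$, is undecidable. From (3.1) we shall compute rational $q$ and $c$ as in Theorem 3, whose cokernel bundle has a nowhere vanishing section if and only if (3.1) is solvable.

*Step 2: a bundle of rank three.* The third homotopy group of a wedge of $r$ two-spheres is identified with the symmetric integer matrices, through the cup product in the mapping cone [6, Chapter V, §1]. Attach one four-cell for each $A_l$. The resulting complex $X$ has $H^2(X;\mathbb Z)=\mathbb Z^r$ and $H^4(X;\mathbb Z)=\mathbb Z^p$. Collapsing the two-skeleton and mapping the $l$th cell with degree $-b_l$ gives $\psi:X\to\mathbb S^4$. Thus

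$$\zeta\smile\zeta=(\langle\zeta,A_l\zeta\rangle)_l,\qquad\psi^*[\mathbb S^4]=-b,\tag{3.2}$$

where $[\mathbb S^4]$ is a fixed generator of $H^4(\mathbb S^4;\mathbb Z)$.

Up to homotopy equivalence, $X$ is a finite simplicial complex of dimension four and $\psi$ is a simplicial map to the boundary of a five-simplex [7, §2.C]. For given simplicial data and proposed cohomology bases, (3.2) can be checked by integer linear algebra. Enumeration therefore finds a four-dimensional complex and a map satisfying (3.2). We use no other property of them.

Let $V_0$ be the $SU(2)$-bundle over $\mathbb S^4$ with second Chern class $[\mathbb S^4]$, and let $E_0$ be its real rank three bundle of traceless Hermitian endomorphisms. A nowhere vanishing section of $\psi^*E_0$ splits $\psi^*V_0$ into eigenline bundles $\ell\oplus\ell^{-1}$. Then $-b=-c_1(\ell)^2$, so $c_1(\ell)$ solves (3.1).

Conversely, a solution $\zeta$ is the first Chern class of a line bundle $\ell$, and $\ell\oplus\ell^{-1}$ has second Chern class $-b$. Over a four-dimensional complex, $SU(2)$-bundles are classified by this class, because $BSU(2)=\mathbb HP^\infty$ is three-connected with $\pi_4=\mathbb Z$. Hence $\psi^*V_0\cong\ell\oplus\ell^{-1}$, and $\operatorname{diag}(1,-1)$ is a nowhere vanishing section of $\psi^*E_0$.

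So $\psi^*E_0$ has a nowhere vanishing section exactly when (3.1) is solvable.

*Step 3: a clean polynomial system.* Fix, independently of the input, a continuous family $J$ of symmetric $\kappa\times\kappa$ involutions on the polyhedral sphere $\mathbb S^4$, semialgebraic over $\mathbb Q$, whose positive eigenbundle is isomorphic to $E_0$. To obtain one, embed $E_0$ in a trivial bundle, approximate the associated reflection by a symmetric matrix of rational polynomials, and take the matrix sign.

Embed $X$ in $\mathbb R^9$ with rational vertices. Compute a rational piecewise linear retraction $\varrho$ of a compact neighborhood $\mathcal N$ onto $X$. There exist a rational polynomial $g$ and a symmetric matrix $B$ of rational polynomials such that $G=\{g\ge0\}$ satisfies

$$X\subset G\subset\mathcal N,\qquad\nabla g\ne0\text{ where }g=0,\qquad\|B-J\circ\psi\circ\varrho\|<\tfrac1{10}\text{ on }G,\tag{3.3}$$

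where $\|\cdot\|$ is the Frobenius norm. Indeed, $B$ comes from Weierstrass approximation. For $g$, approximate on a large ball a function equal to $1$ on $X$ and $-1$ off $\mathcal N$. Subtract a high power of a suitable multiple of $|u|^2$ to make it negative outside the ball, and adjust the constant term to avoid the finitely many critical values. Since (3.3) is decidable, $g$ and $B$ can be found by enumeration.

The segment from $B$ to $J\circ\psi\circ\varrho$ consists of invertible symmetric matrices. So the positive spectral subspaces of $B(u)$ form a bundle $E'$ over $G$ isomorphic to $\varrho^*\psi^*E_0$. As $\varrho$ retracts $G$ onto $X$, the bundle $E'$ has a nowhere vanishing section exactly when $\psi^*E_0$ does.

Take as unknowns $u\in\mathbb R^9$, a symmetric matrix $T$, a vector $w\in\mathbb R^\kappa$ and scalars $y_1,y_2,y_3$. Consider

$$y_1^2=g(u),\qquad T^2=B(u)^2,\qquad y_2^2+\|T-\mathrm{Id}\|^2=\tfrac14,\tag{3.4}$$

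$$(T-B(u))w=0,\qquad y_3^2+|w|^2=1,\tag{3.5}$$

where the matrix equation takes values in the symmetric matrices.

At a solution of (3.4), $u\in G$ and $T$ is positive definite. Thus $T$ is the positive square root of $B(u)^2$. For every $u\in G$ this root satisfies

$$\|T-\mathrm{Id}\|\le\|B(u)^2-\mathrm{Id}\|<\tfrac12,$$

so the last equation in (3.4) has two solutions $y_2$, both nonzero. The first equation is regular in $(u,y_1)$, the second is regular in $T$, and the third is regular in $y_2$. Hence (3.4) has surjective derivative at its solutions and defines a compact manifold $M$.

On $M$, the symmetric matrix $K=T-B(u)$ has kernel $E'_u$, and therefore constant rank. If $Kw=0$, extend $w$ to a local section of the kernel and differentiate along $M$. This gives $\dot Kw\in\operatorname{rge}K$. So the derivative of the equation $Kw=0$ on $M\times\mathbb R^\kappa$ has range exactly $\operatorname{rge}K$. By a dimension count, its kernel is the tangent space to the total space of $\ker K$. The last equation in (3.5) is regular in the radial direction of $(w,y_3)$, along which the other equations remain satisfied.

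It follows that (3.4)–(3.5) is a clean system $P(z)=0$. Its cokernel bundle is isomorphic to the pullback of $E'$ under $z\mapsto u$. This projection onto $G$ has a continuous right inverse, given by $y_1\ge0$, $y_2>0$, $w=0$, $y_3=1$. Thus the cokernel bundle has a nowhere vanishing section exactly when (3.1) is solvable. The numbers of unknowns and equations are absolute constants.

*Step 4: homogenization.* For the assertion about fixed dimensions, let $d$ be an even bound on the degree of $P$. For the assertions about second derivatives, first reduce the degree to $d=2$ by successively introducing unknowns for products. The added equations have the form $z_{\rm new}=z_iz_j$ and are regular in the new unknowns, so they preserve cleanness and the cokernel bundle.

Compute a rational $R$ exceeding $|z|$ on the solution set, and put

$$q(z_0,z,y)=\Big(z_0^d,\ \ (y^2+|z|^2)^{d/2}-R^dz_0^d,\ \ z_0^dP(z/z_0)\Big),\qquad c=(1,0,0).$$

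Then $q$ is a homogeneous polynomial mapping of degree $d$ that vanishes only at $0$. On $\{q=c\}$ we have $z_0=\pm1$ and $y\ne0$, and the first two equations are regular in $(z_0,y)$. This set is therefore clean and consists of four copies of $P^{-1}(0)$, each with the same cokernel bundle. Theorem 3 applies.

*Step 5: conclusion.* Take the derivatives of $Q$ for $F$, and those of the coordinate $t$ for $\varphi$.

If (3.1) is unsolvable, Theorem 3(a) shows that the data determine $S$ and that every $(\varphi,F)$ is open at $0$. Openness gives feasible points arbitrarily near $0$ with $\varphi<\varphi(0)$, so $0$ is never a local minimizer.

If (3.1) is solvable, the polynomial $F$ of Theorem 3(b) gives a different collection from $Q$. For this $F$, the mapping $(t,F)$ is not open at $0$, and $0$ is a local minimizer.

An algorithm for any of the three questions would therefore decide (3.1). Finally, adding the same large multiple of $|x|^2$ to all the functions in the max makes their Hessians positive definite without changing $S$. □

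A necessary optimality condition based on first and second derivatives can reject the data only if the answer to (c) is negative. By Theorem 4, every algorithmically checkable condition of this kind accepts some data for which no realization has a local minimum at $0$.

If we ask which whole collections are possible, three variables and second-order data already suffice for undecidability.

**Theorem 5.** *No algorithm decides, given rational gradients and Hessians for an arbitrary number of functions on $\mathbb R^3$ and a collection $\mathcal A$ of index sets, whether some realization has $S(0,0,\xi)\subset\mathcal A$, where $\xi=(1,0,0)$.*

**Proof.** By the Novikov–Boone theorem [8, Chapter 12], some finitely presented group has an undecidable word problem. Hence there is a finite simplicial complex $X$ in which contractibility of closed edge paths $\alpha_1,\dots,\alpha_r,\alpha_{r+1}=\alpha_1$, $r\ge3$, is undecidable.

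Given such a path, choose a rational polygon $\Omega=\{w\in\mathbb R^2\mid\langle c_j,w\rangle\le1\text{ for all }j\}$ with $r$ sides in cyclic order. Write $x=(t,u)$. Use one function $f_\alpha$ with zero data for each vertex $\alpha$ of $X$, and one function $f_j$ with the data of $\langle c_j,u\rangle-t^2$ for each side. Let $\mathcal A$ consist of the index sets $I$ with these two properties:

- the vertices in $I$ form a simplex of $X$, possibly empty;
- if $j\in I$, those vertices lie in $\{\alpha_j,\alpha_{j+1}\}$.

Suppose the path is contractible. There is a continuous $\psi:\mathbb R^2\to X$, constant outside a bounded set, that maps side $j$ of $\Omega$ into the edge $[\alpha_j,\alpha_{j+1}]$. Choose smooth $d_\alpha\ge0$, constant outside a bounded set, vanishing exactly where the barycentric coordinate of $\alpha$ in $\psi(w)$ is maximal. Put

$$f_\alpha(t,u)=-e^{-1/t}d_\alpha(u/t^2)\quad(t>0),\qquad f_\alpha=0\quad(t\le0),\qquad f_j=\langle c_j,u\rangle-t^2.$$

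This is a smooth realization, and $\max_\alpha f_\alpha=0$. For $t>0$, a vertex can be active only if $w=u/t^2\in\Omega$. In that case the active vertices lie in the simplex carrying $\psi(w)$, and $j$ is active only if $w$ lies on side $j$. Thus $S\subset\mathcal A$.

Conversely, suppose a realization has $S\subset\mathcal A$. As $t\searrow0$, the functions $w\mapsto t^{-2}f_i(t,t^2w)$ converge uniformly on $2\Omega$ to $0$ or to $\langle c_j,w\rangle-1$. Every set containing a vertex is balanced, and every set without one belongs to $\mathcal A$. So for small fixed $t$, all active sets on $2\Omega$ belong to $\mathcal A$. Each contains at most two sides, and two such sides are adjacent. On the boundary of $2\Omega$ no vertex is active, and $j$ is active only near side $j$.

Take a partition of unity $(\theta_i)$ on $2\Omega$ subordinate to small neighborhoods of the closed sets where the respective indices are active. By compactness, these neighborhoods can be chosen so that the indices with $\theta_i(w)>0$ always lie in a single active set. Then

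$$w\mapsto\sum_\alpha\theta_\alpha(w)\,\alpha+\sum_j\theta_j(w)\,\alpha_j$$

maps $2\Omega$ continuously into $X$. On side $j$ it equals $\alpha_j$ away from the corners. Near the next corner it stays in $[\alpha_j,\alpha_{j+1}]$. Its boundary loop is therefore homotopic to the given path, which must be contractible. □

## 4. Comparison with Earlier Work

When the gradients indexed by $I_0$ are affinely independent, the only cell is $I_0$ and $\Lambda_{I_0}=\{0\}$. Corollary 2 therefore covers the independent cases of [1] and [3]. Whenever the data determine $S$, Theorem 2 and Corollary 1 convert (1.1) directly into (1.2).

Condition (2.4) is a form of 2-regularity. Gfrerer and Mordukhovich [9] and Gfrerer and Outrata [10] used such conditions, together with the active sets of a second-order linear system, to study tilt stability and coderivatives for inequality constraints. The idea behind the sufficient condition in Corollary 2 should be credited to that work. Theorem 2 gives a condition that is necessary as well as sufficient. In Example 2 with $p\ge3$ odd, it holds although $q_C$ has no regular zero at all. Other aspects of limiting activity are studied in [11], [12] and [13].

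Second-order conditions for openness, and the associated necessary conditions for abnormal problems, have been developed in terms of regular zeros and indices of quadratic forms; see Agrachev and Sachkov [14, Chapter 20] and Arutyunov [15]. Theorem 4 shows that no refinement of such conditions can be both exact and computable in all dimensions.

The encoding of quadratic Diophantine equations by attaching maps comes from Čadek, Krčál, Matoušek, Vokřínek and Wagner [16]. Manin and Weinberger [17] used characteristic classes in a related way for immersion problems. Step 2 of Theorem 4 adapts these ideas. The closest analytic result is that of Franek and Krčál [18], who proved undecidability of robust solvability for piecewise linear systems on a complex, under continuous perturbations of a prescribed size. In Theorem 4 the input is only a list of derivatives at one point, and the perturbations are higher-order remainders, which may be polynomial. Theorem 3 and Steps 3–4 supply that passage. The use of loop contractibility in Theorem 5 follows an idea of Gafni and Koutsoupias [19] in distributed computing.

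Theorem 4 with second-order data uses unbounded dimension. Whether its three questions are decidable for second-order data with fixed numbers of variables and functions is not settled here.

## References

1. A. Auslender and R. Cominetti, "A comparative study of multifunction differentiability with applications in mathematical programming," Math. Oper. Res. **16** (1991), 240–258.
2. R. A. Poliquin and R. T. Rockafellar, "Proto-derivative formulas for basic subgradient mappings in mathematical programming," Set-Valued Anal. **2** (1994), 275–290.
3. J.-P. Penot, "On the differentiability of the subdifferential of a maximum function," preprint, 1992, as described in [2].
4. Yu. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, 1993.
5. S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.
6. J. Milnor and D. Husemoller, *Symmetric Bilinear Forms*, Springer, 1973.
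7. A. Hatcher, *Algebraic Topology*, Cambridge University Press, 2002.
8. J. J. Rotman, *An Introduction to the Theory of Groups*, 4th ed., Springer, 1995.
9. H. Gfrerer and B. S. Mordukhovich, "Complete characterizations of tilt stability in nonlinear programming under weakest qualification conditions," SIAM J. Optim. **25** (2015), 2081–2119.
10. H. Gfrerer and J. V. Outrata, "On computation of limiting coderivatives of the normal-cone mapping to inequality systems and their applications," Optimization **65** (2016), 671–700.
11. A. S. Lewis and S. J. Wright, "Identifying activity," arXiv:0901.2668.
12. D. Drusvyatskiy and A. S. Lewis, "Optimality, identifiability, and sensitivity," arXiv:1207.6628.
13. Y. Wang, J. Ma and S. Fattahi, "On the absence of identifiable manifolds in finite-max composite optimization," arXiv:2608.16684.
14. A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, 2004.
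15. A. V. Arutyunov, *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer, 2000.
16. M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek and U. Wagner, "Extendability of continuous maps is undecidable," Discrete Comput. Geom. **51** (2014), 24–66.
17. F. Manin and S. Weinberger, "Algorithmic aspects of immersibility and embeddability," arXiv:1812.09413.
18. P. Franek and M. Krčál, "Robust satisfiability of systems of equations," J. ACM **62** (2015), Article 26.
19. E. Gafni and E. Koutsoupias, "Three-processor tasks are undecidable," SIAM J. Comput. **28** (1999), 970–983.
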